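# A SHORT PROOF OF STRONG CONVERGENCE FOR A SUBGRADIENT EXTRAGRADIENT ALGORITHM IN SMOOTH 2-UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Minjibir, Osisiogu and Nnyaba proved that, in a 2-uniformly convex and uniformly smooth real Banach space, a shrinking subgradient extragradient algorithm converges strongly to a fixed point of a relatively nonexpansive map which also solves a monotone Lipschitz variational inequality. Their theorem assumes that such a point exists and that the step size is below an explicit bound. A short, self-contained proof is given here for the same range of step sizes. It uses no maximal monotone operators, no convergence theorem for projections, and no norm-to-norm continuity of the duality map or its inverse. As a by-product, uniform smoothness is relaxed to smoothness.

Keywords: Subgradient extragradient algorithm, shrinking projection method, monotone map, relatively nonexpansive map.

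## 1. INTRODUCTION

Throughout, $E$ is a real Banach space, $\langle x,f\rangle$ is the value of $f\in E^*$ at $x\in E$, and $C\subset E$ is nonempty, closed and convex. Recall that $A:C\to E^*$ is

- *monotone* when $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$;
- *$L$-Lipschitz*, where $L>0$, when $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in C$.

We write $F(U)$ for the fixed point set of a map $U$, and $VI(C,A)$ for the set of those $u\in C$ which satisfy the variational inequality
$$\langle v-u,Au\rangle\ge0\quad\forall\,v\in C.\tag{1}$$

In a Hilbert space, the classical method for (1) with monotone Lipschitz $A$ is Korpelevich's *extragradient method* [11],
$$y_n=P_C(x_n-\mu Ax_n),\qquad x_{n+1}=P_C(x_n-\mu Ay_n),\tag{2}$$
where $P_C$ is the metric projection. Censor, Gibali and Reich [4] replaced $C$ in the second projection by a half-space, which gives the *subgradient extragradient method*. Nadezhkina and Takahashi [14] combined (2) with a hybrid projection step to obtain strong convergence to a solution of (1) fixed by a nonexpansive map. The *shrinking* form of that step is due to Takahashi, Takeuchi and Kubota [17]. In Banach spaces, see Matsushita and Takahashi [12] for fixed points and Cai et al. [3] for variational inequalities.

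Minjibir, Osisiogu and Nnyaba [13, Theorem 1] proved strong convergence of Algorithm (7) below, which combines these methods, in 2-uniformly convex and uniformly smooth spaces. Chidume and Nnakwe [6] studied a closely related scheme. The proof in [13] shows that the iterates are Cauchy and compares the auxiliary sequences with one another through the uniform continuity of the duality map $J$ and of $J^{-1}$ on bounded sets. It then obtains (1) from Rockafellar's maximality theorem. The Cauchy and uniform continuity arguments remain in current use; see [19].

The most economical earlier treatment of shrinking projections known to us is that of Kimura and Takahashi [9], for fixed point problems. They obtain the limit from a theorem on projections onto Mosco convergent sets (see [18, 8]) and substitute it into the inequalities defining those sets. They then use norm-to-norm continuity of $J$, for which the norm is assumed Fréchet differentiable.

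The aim of this paper is to prove the theorem of [13] without these tools. We keep from [9] the idea of testing the defining inequalities at a point $q$ common to all the sets, and shorten the argument in two places. First, $q$ is chosen before any convergence is known, in such a way that one chain of inequalities gives both the convergence and the nearest point property. Second, the usual estimate at a solution $p$ is transferred to $q$ by adding a scalar function which is affine in the dual variable. This handles all the remaining sequences at once and needs only smoothness of the 2-uniformly convex space $E$.

## 2. PRELIMINARY

From now on $E$ is *smooth*, meaning that its norm is Gâteaux differentiable away from $0$. It is also *2-uniformly convex*, meaning that for some $k>0$ all unit vectors $u,v$ satisfy $\|u+v\|\le2-k\|u-v\|^2$. For $x\in E$, let $Jx\in E^*$ be the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use the following textbook facts (see [7]).

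(i) $E$ is reflexive and strictly convex, and $J:E\to E^*$ is a bijection.

(ii) $2J$ is the Gâteaux derivative of $\|\cdot\|^2$, and $x\mapsto\langle v,Jx\rangle$ is continuous for each $v\in E$.

Alber's functional [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.\tag{3}$$
It is strictly convex in $x$, continuous in each variable separately, and zero when $x=y$. As in [13], the *2-uniform convexity constant* is a number $c_1>0$ such that
$$\phi(x,y)\ge c_1\|x-y\|^2\quad\forall\,x,y\in E.\tag{4}$$

Any such number may be used below. To see that one exists, write $x=au$ and $y=bv$ with $a,b\ge0$ and unit vectors $u,v$. Since $1+\langle u,Jv\rangle\le\|u+v\|$, we have $\phi(x,y)\ge(a-b)^2+2kab\|u-v\|^2$. Also $\|x-y\|\le|a-b|+\sqrt{ab}\,\|u-v\|$. The Cauchy–Schwarz inequality now gives (4) with $c_1=2k/(1+2k)$.

When $\phi(\cdot,x)$ has exactly one minimizer on a set $K$, that point is the *generalized projection* $\Pi_Kx$. The sublevel sets of $\phi(\cdot,x)$ are closed, convex and bounded, hence weakly compact. So $\Pi_Kx$ exists whenever $K$ is nonempty, closed and convex.

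A map $U:E\to E$ with $F(U)\neq\emptyset$ is *relatively nonexpansive* if

(R1) $\phi(p,Ux)\le\phi(p,x)$ for all $p\in F(U)$ and $x\in E$;

(R2) $q\in F(U)$ whenever $u_n\to q$ weakly and $\|u_n-Uu_n\|\to0$.

The next lemma is the standard optimality condition for a projection [1, 5].

**Lemma 1.** *For $v,x,y\in E$ and $f\in E^*$, the inequalities*
$$\langle v-y,Jx-f-Jy\rangle\le0\tag{5}$$
*and*
$$\phi(v,y)+\phi(y,x)\le\phi(v,x)+2\langle v-y,f\rangle\tag{6}$$
*are equivalent. If $K$ is nonempty, closed and convex and $y=\Pi_KJ^{-1}(Jx-f)$, they hold for all $v\in K$.*

*Proof.* Expanding (3) gives $\phi(v,y)+\phi(y,x)-\phi(v,x)=2\langle v-y,Jx-Jy\rangle$, which proves the equivalence. The projection $y$ minimizes $\|\cdot\|^2-2\langle\cdot,Jx-f\rangle$ on $K$. For $v\in K$, the derivative of this function at $y$ in the direction $v-y$ is therefore nonnegative, and this is (5). □

## 3. MAIN RESULT

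Let $A:C\to E^*$ be monotone and $L$-Lipschitz, let $U:E\to E$ be relatively nonexpansive, and assume $\Omega:=F(U)\cap VI(C,A)\ne\emptyset$. Fix
$$0<\alpha\le1,\qquad 0<\mu<\frac{c_1}{L},\qquad 0\le c\le\kappa:=1-\frac{\mu L}{c_1}.$$
The algorithm of [13] is
$$\begin{cases}
x_0\in C_0=C,\\
y_n=\Pi_CJ^{-1}(Jx_n-\mu Ax_n),\\
T_n=\{v\in E:\langle v-y_n,Jx_n-\mu Ax_n-Jy_n\rangle\le0\},\\
z_n=\Pi_{T_n}J^{-1}(Jx_n-\mu Ay_n),\\
w_n=J^{-1}\big((1-\alpha)Jx_n+\alpha JUz_n\big),\\
C_{n+1}=\{v\in C_n:\phi(v,w_n)\le\phi(v,x_n)-\alpha c\,d_n\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases}\tag{7}$$
where $d_n:=\phi(z_n,y_n)+\phi(y_n,x_n)$. In [13], $\alpha<1$ and $c=\kappa$; the value of $c$ is fixed there after inequality (19).

We first check that the algorithm is well defined. The computation is the usual extragradient estimate, arranged as in Nemirovski's analysis of the prox-method [15].

**Lemma 2.** *Under these assumptions, Algorithm (7) is well defined and each $C_n$ is a closed convex set containing $\Omega$. Moreover, for all $n\ge0$,*
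$$\phi(p,Uz_n)+\kappa d_n\le\phi(p,x_n)\quad\forall\,p\in\Omega.\tag{8}$$

*Proof.* Suppose that $C_n$ is closed and convex and $\Omega\subset C_n\subset C$, as is the case for $n=0$. Then $x_n=\Pi_{C_n}x_0$ and $y_n$ are defined and lie in $C$. By Lemma 1, the closed convex set $T_n$ contains $C$, so $z_n$ and $w_n$ are defined.

Let $p\in\Omega$. Since $z_n\in T_n$ and $p\in T_n$, Lemma 1 gives
$$\begin{aligned}
d_n&\le\phi(z_n,x_n)+2\mu\langle z_n-y_n,Ax_n\rangle,\\
\phi(p,z_n)+\phi(z_n,x_n)&\le\phi(p,x_n)+2\mu\langle p-z_n,Ay_n\rangle.
\end{aligned}$$
Their sum is
$$\phi(p,z_n)+d_n\le\phi(p,x_n)+2\mu\langle p-y_n,Ay_n\rangle+2\mu\langle z_n-y_n,Ax_n-Ay_n\rangle.$$
By monotonicity and (1), $\langle p-y_n,Ay_n\rangle\le\langle p-y_n,Ap\rangle\le0$. By the Lipschitz condition and (4), the last term is at most
$$\mu L\big(\|z_n-y_n\|^2+\|y_n-x_n\|^2\big)\le(1-\kappa)d_n.$$
Together with (R1), this proves (8).

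Convexity of $\|\cdot\|^2$ on $E^*$ now gives
$$\phi(p,w_n)\le(1-\alpha)\phi(p,x_n)+\alpha\phi(p,Uz_n)\le\phi(p,x_n)-\alpha c\,d_n,$$
so $\Omega\subset C_{n+1}$. The set $C_{n+1}$ is closed and convex because $\phi(\cdot,w_n)-\phi(\cdot,x_n)$ is continuous and affine. □

**Theorem 1.** *Let $E$ be a smooth, 2-uniformly convex real Banach space, with $c_1$ as in (4), and let $C\subset E$ be nonempty, closed and convex. Let $A:C\to E^*$ be monotone and $L$-Lipschitz, let $U:E\to E$ be relatively nonexpansive, and assume $\Omega=F(U)\cap VI(C,A)\ne\emptyset$. If $0<\alpha\le1$, $0<\mu<c_1/L$ and $0\le c\le1-\mu L/c_1$, then the sequence $\{x_n\}$ of Algorithm (7) converges in norm to $\Pi_\Omega x_0$.*

*Proof.* **Step 1: The limit.** The numbers $\phi(x_n,x_0)=\min_{C_n}\phi(\cdot,x_0)$ increase to a finite limit $r$, because the sets $C_n$ decrease and contain $\Omega$. The sets $\{v\in C_n:\phi(v,x_0)\le r\}$ are thus nonempty, weakly compact and nested. Let $q$ be a point common to them all.

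For every $v\in\bigcap_mC_m$, the definition of $C_{n+1}$ and Lemma 1 with $f=0$ give
$$\phi(v,w_n)\le\phi(v,x_n)\le\phi(v,x_0)-\phi(x_n,x_0).\tag{9}$$
For $v=q$ the right side is at most $r-\phi(x_n,x_0)$, which tends to $0$. By (4), $x_n\to q$ and $w_n\to q$. For $v\in\Omega$, letting $n\to\infty$ in (9) gives $\phi(q,x_0)+\phi(v,q)\le\phi(v,x_0)$. Hence $q=\Pi_\Omega x_0$, provided that $q\in\Omega$.

**Step 2: The limit belongs to $\Omega$.** Fix $p\in\Omega$ and put
$$h(u):=\phi(q,u)-\phi(p,u)=\|q\|^2-\|p\|^2+2\langle p-q,Ju\rangle.$$
This function is continuous in $u$ and affine in $Ju$. Hence
$$h(Uz_n)=\frac{h(w_n)-(1-\alpha)h(x_n)}{\alpha}\longrightarrow h(q)=-\phi(p,q).$$
Adding $h(Uz_n)$ to both sides of (8), we obtain
$$\phi(q,Uz_n)+\kappa d_n\le\phi(p,x_n)+h(Uz_n)\longrightarrow0.\tag{10}$$
Since $\kappa>0$ and $x_n\to q$, inequality (4) shows that $Uz_n$, $y_n$ and $z_n$ all tend to $q$. So $q\in F(U)$ by (R2).

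Finally, $q\in C$, and for each $v\in C$ Lemma 1 gives
$$\phi(v,y_n)-\phi(v,x_n)\le2\mu\langle v-y_n,Ax_n\rangle.$$
In the limit this reads $0\le2\mu\langle v-q,Aq\rangle$. Thus $q\in VI(C,A)$. □

Uniformly smooth spaces are smooth, so the case $c=\kappa$ contains [13, Theorem 1].

**Remark 1.** The proof did not need $\Omega$ to be closed and convex, but this follows from it. Let $D$ be the intersection of the sets $C_n$ over all $n$ and all starting points $x_0\in C$. Then $D$ is closed and convex and contains $\Omega$. If $x_0\in D$, then $x_n=x_0$ for all $n$, so $x_0\in\Omega$ by Theorem 1. Hence $\Omega=D$.

**Remark 2.** Some upper bound on $c$ is necessary. Take $E=\mathbb R$, $C=[-1,1]$, $A=U=I$, $x_0=1$ and $\mu=\alpha=\frac12$. Then $\Omega=\{0\}$ and $d_0=\frac5{16}$. Since $\phi(\cdot,x_0)\le4$ on $C$, the set $C_1$ is empty for $c\ge26$.

## 4. APPLICATION

The algorithm for countable families in [13, Section 4] omits the term $\alpha c\,d_n$. Because Theorem 1 allows $c=0$, it applies directly to that algorithm in the case of a single operator $A$.

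**Theorem 2.** *Let $E,C,A,\alpha,\mu$ be as in Theorem 1, and assume also that $E$ is uniformly smooth. Let $U_i:E\to E$, $i\ge1$, be relatively nonexpansive, with $\Omega:=VI(C,A)\cap\bigcap_iF(U_i)\ne\emptyset$. Given $\eta_i,\xi_i\in(0,1)$ with $\sum_i\eta_i=1$, set*
$$Ux=J^{-1}\Big(\sum_{i=1}^\infty\eta_i\big(\xi_iJx+(1-\xi_i)JU_ix\big)\Big).$$
*Then the sequence $\{x_n\}$ of Algorithm (7) with $c=0$ converges in norm to $\Pi_\Omega x_0$.*

*Proof.* Kohsaka and Takahashi [10] proved that, under these assumptions, $U$ is relatively nonexpansive and $F(U)=\bigcap_iF(U_i)$. Apply Theorem 1. □

## 5. CONCLUDING REMARKS

After the standard estimate (8), the convergence proof rests on the two inequalities (9) and (10). It simplifies the earlier arguments as follows.

(i) Inequality (9) gives the limits of $\{x_n\}$ and $\{w_n\}$ together with the nearest point property. It replaces the Cauchy argument and the separate identification of the limit in [13], and the theorem on Mosco convergence used in [9].

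(ii) Inequality (10) gives the limits of $\{y_n\}$, $\{z_n\}$ and $\{Uz_n\}$ together. Both [13] and [9] prove norm convergence in $E^*$ at this stage and then carry it back to $E$. Here only the real sequence $h(Uz_n)$ is followed, which is why smoothness is enough.

(iii) The variational inequality is obtained by a direct passage to the limit, without normal cones or maximal monotonicity.

Differences such as $h$ are familiar from proofs of uniqueness of weak cluster points of Bregman monotone sequences; see [2]. We have not seen them used as in (10). For fixed point problems alone, a shrinking projection theorem under Gâteaux differentiability has been stated before in the Bregman setting; see the result of Naraghirad and Timnak quoted in [16, Theorem 1.2].
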